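\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
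\newcommand{\wh}{\widehat}

\title{Sharp Small-Excitation Expansions for\\ Controlled Hawkes Jump-Diffusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an infinite-horizon growth model in which disasters follow a marked Hawkes process with a pollution-dependent baseline and excitation of strength $\eta$. Sakhanda and Ricalde-Guerrero proved that its value is within $O(\eta)$ of the Poisson value, for an exponential kernel and a Poisson value function of a given closed form. We allow general kernels, including nonintegrable ones, and replace the closed form by a classical solution of the Poisson Hamilton--Jacobi--Bellman equation that is monotone in capital. Under integrability conditions, and either a well-separated maximizer with Lipschitz drift or a class of controls closed under switching, we identify the exact coefficient of $\eta$. For exponential kernels, under smoothness and stability conditions on the Poisson problem, we expand the value to every order. The Poisson-optimal policy then loses only $O(\eta^2)$, and its $n$-th correction, when admissible, loses $O(\eta^{2n+2})$. We compute the leading constants and show that these exponents are attained.
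\end{abstract}

\section{Introduction}

In models of growth under environmental risk, disasters are jumps that destroy part of the capital stock. If one disaster makes further ones more likely, the planner has to keep track of the past, and the control problem becomes much harder. Two questions then arise. How much welfare does the clustering of disasters cost? And how much of that cost could be avoided by adapting the policy to it?

Sakhanda and Ricalde-Guerrero \cite{SR} formulated this problem with a marked Hawkes process whose excitation is multiplied by a small parameter $\eta$. Their main theorem compares the Hawkes and Poisson values:
\begin{equation}\label{eq:old}
|V_H^\eta-V_P|\le C\eta .
\end{equation}
It requires a subcritical exponential kernel, a separable power form for $V_P$ with risk aversion in $(0,1)$, and moment bounds uniform over all controls. On a finite horizon, Khabou and Talbi \cite[Theorem 4.1]{KT} proved that a related value with Lipschitz rewards is Lipschitz in the kernel, which is again a first-order upper bound. Li, Wang and Xi \cite{LWX} treat dynamic programming and sampled feedbacks at a fixed excitation strength. Hillairet, R\'eveillac and Rosenbaum \cite{HRR} expand uncontrolled Hawkes functionals around the Poisson case. To our knowledge, no coefficient of the expansion of $V_H^\eta-V_P$ has been identified before.

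We make three contributions. As in \cite{SR}, we start from a classical solution of the Poisson Hamilton--Jacobi--Bellman (HJB) equation.
\begin{enumerate}
\item We prove $0\le V_P-V_H^\eta\le C\eta$ for general kernels, without subcriticality or a closed form, and with moment bounds along one policy only. Under uniform integrability and either a separation or a switching condition, we determine the limit of $(V_P-V_H^\eta)/\eta$.
\item For exponential kernels and a smooth, stable Poisson problem, we expand $V_H^\eta$ to every order. The coefficients solve linear equations on the Poisson state space. Risk aversion above one is allowed.
\item In the same setting, we construct feedbacks which, when admissible, lose $\eta^{2n+2}R_n+O(\eta^{2n+3})$, with $R_n$ explicit. The case $n=0$ is the Poisson-optimal policy. Thus clustering has a first-order effect on welfare, while ignoring it in the choice of policy has only a second-order effect.
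\end{enumerate}

Several of our tools have earlier sources. The generator comparison behind Lemma~\ref{lem:identity}, and its combination with an $L^2$ bound on the excitation, come from \cite{SR}. Coupling up to the first unmatched arrival is standard for Poisson embeddings \cite{BM,LWX}. Formula \eqref{eq:danskin} is an envelope formula in the spirit of Danskin \cite{Dan}. The doubling of the order of accuracy from policy to payoff is a classical feature of regular perturbations \cite{KC,Ben}, and sub- and supersolutions were used to justify expansions for diffusion portfolio problems in \cite{BF,FHS}. The difficulties here are the infinite horizon, the absence of diffusion in capital, and an unbounded perturbation of a Hamiltonian that is smooth only near the Poisson gradient.

Section~2 describes the model and Section~3 fixes the notation. Section~4 contains the assumptions and the two main theorems. Section~5 proves them and ends with examples.

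\section{Modelling framework}

The state $X=(K,P)$ consists of capital and pollution, and takes values in $\cS:=(0,\infty)^2$. An action $\alpha=(c,\theta)$ consists of consumption and abatement, and lies in a Borel set $\mathfrak a\subseteq[0,\infty)\times[0,1]$. For $\eta\ge0$ and $X_0=x=(k,p)$, the dynamics are
\begin{align}
dK_t&=b^{\mathrm{cap}}(X_t,\alpha_t)\,dt-\int_{\cZ}\bigl(1-\omega(X_{t-},\zeta)\bigr)K_{t-}\,N(dt,d\zeta),\label{eq:K}\\
dP_t&=b^{\mathrm{pol}}(X_t,\alpha_t)\,dt+\sigma P_t\,dW_t,\\
Z_t&=g(t)+\int_{(0,t)\times\cZ}h(t-s,\zeta)\,N(ds,d\zeta),\\
N(dt,d\zeta)&=\int_0^\infty\mathbf 1_{\{r\le\lambda_t\}}\,M(dt,d\zeta,dr),\qquad \lambda_t=\mu(P_t)+\eta Z_t.\label{eq:N}
\end{align}
Here $\sigma>0$, $W$ is a Brownian motion, and $M$ is an independent Poisson random measure with intensity $dt\,\nu(d\zeta)\,dr$, where $\nu$ is a probability measure on the mark space $\cZ$. A fraction $\omega\in(0,1]$ of capital survives a disaster. The measurable functions $h\ge0$ and $g\ge0$ are the excitation kernel and the excitation inherited from before time zero.

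The Poisson model is the case $\eta=0$. The model of \cite{SR} is the case
\begin{equation}\label{eq:exp}
h(t,\zeta)=a(\zeta)e^{-bt},\qquad g(t)=ze^{-bt},\qquad b>0,\ z\ge0,
\end{equation}
and its excitation process is $Y^\eta=\eta Z$, started from $y_\eta=\eta z$. For a discount rate $\rho>0$ and a utility $U$, the payoff is
\[
J^\eta(\alpha):=\E\int_0^\infty e^{-\rho t}U(X_t,\alpha_t)\,dt .
\]

\section{Preliminaries}

\subsection{Basic concepts and notation}

The filtration is the usual augmentation of the one generated by $(W,M)$. For a process $F$ we put
\[
\|F\|^2:=\E\int_0^\infty e^{-\rho t}F_t^2\,dt .
\]
Uniform integrability of a family of processes refers to the finite measure $e^{-\rho t}dt\otimes\mathbb P$. Constants $C$ may change from line to line.

Derivatives on $\cS$ are taken in the coordinates $\xi=(\log k,\log p)\in\mathbb R^2$. Thus $\partial_1=k\partial_k$, $\partial_2=p\partial_p$ and $\nabla=(\partial_1,\partial_2)$. We write $|f|_i$ for the sum of the supremum norms of the derivatives of order at most $i$, and $C_b^\infty$ for the smooth functions with every $|f|_i$ finite. Set
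\[
x^\zeta:=(\omega(x,\zeta)k,p),\qquad
B(x,\alpha):=\Bigl(\frac{b^{\mathrm{cap}}(x,\alpha)}k,\ \frac{b^{\mathrm{pol}}(x,\alpha)}p-\frac{\sigma^2}2\Bigr).
\]
The Poisson generator is then
\[
\cL_P^\alpha f(x)=B(x,\alpha)\cdot\nabla f(x)+\tfrac12\sigma^2\partial_2^2f(x)+\mu(p)\int_\cZ\bigl[f(x^\zeta)-f(x)\bigr]\nu(d\zeta).
\]

\subsection{Discounted norms of the kernel}

Let $\bar h(t):=\int h(t,\zeta)\,\nu(d\zeta)$. In place of the branching ratio $\int_0^\infty\bar h$ we use
\[
h_1:=\int_0^\infty e^{-\rho t/2}\,\bar h(t)\,dt,\qquad
h_2^2:=\int_0^\infty\!\!\int_\cZ e^{-\rho t}h(t,\zeta)^2\,\nu(d\zeta)\,dt .
\]
For \eqref{eq:exp}, the condition $\eta h_1<1$ reads $\eta\int a\,d\nu<b+\rho/2$, which is weaker than subcriticality. Both norms are finite for $h(t,\zeta)=a(\zeta)/(1+t)$ with $0\ne a\in L^2(\nu)$, although this kernel is not subcritical for any $\eta>0$.

\section{Controlled Hawkes model and main results}

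\begin{definition}[Controls]
A \emph{control} is a predictable $\mathfrak a$-valued process with almost surely locally integrable paths. Given the function $v$ below, a control is \emph{$\eta$-regular} if, in the model with parameter $\eta$,
\[
\E\int_0^\infty e^{-\rho t}|U(X_t,\alpha_t)|\,dt<\infty,\qquad \lim_{T\to\infty}e^{-\rho T}\E|v(X_T)|=0,
\]
and for each $T$ the variables $v(X_\tau)$, over stopping times $\tau\le T$, are uniformly integrable.
\end{definition}

These are the three conditions that \cite{SR} imposes on every admissible control.

\begin{assumptions}\label{ass:standing}\hfill
\begin{enumerate}
\item \textbf{On the coefficients:} $\mu\ge0$ is continuous with at most linear growth, and $\omega$ is measurable and continuous in $x$. The functions $U,b^{\mathrm{cap}},b^{\mathrm{pol}}$ are Borel, with $|b^{\mathrm{cap}}|+|b^{\mathrm{pol}}|\le L(1+k+p+c)$. For every control, the equation without jumps, started at a stopping time from a state in $\cS$, has a pathwise unique global solution in $\cS$.
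\item \textbf{On the kernel:} $\|g\|<\infty$, $h_2<\infty$, and $\eta_0h_1<1$ for a given $\eta_0>0$.
\item \textbf{On the Poisson problem:} $v\in C^2(\cS)$ is nondecreasing in $k$, and the expected damage of a disaster,
\[
D(x):=\int_\cZ\bigl[v(x)-v(x^\zeta)\bigr]\nu(d\zeta)\ge0,
\]
is locally bounded. Moreover $v$ solves the Poisson HJB equation with a Borel maximizer $\wh\alpha$, that is,
\[
G(x,\alpha):=\rho v(x)-U(x,\alpha)-\cL_P^\alpha v(x)\ge0,\qquad G(x,\wh\alpha(x))=0 .
\]
\item \textbf{On admissibility:} for each $\eta\in[0,\eta_0]$, $\cA^\eta$ is a class of $\eta$-regular controls. It contains a control with $\alpha_t=\wh\alpha(X_{t-})$, called the \emph{Poisson feedback} and also denoted by $\wh\alpha$.
\end{enumerate}
\end{assumptions}

Put $V_H^\eta:=\sup_{\alpha\in\cA^\eta}J^\eta(\alpha)$ and $V_P:=V_H^0$. Lemma~\ref{lem:identity} shows that $V_P=v(x)$. Let $\wh B(x):=B(x,\wh\alpha(x))$, and let $\wh\cL$ be the corresponding Poisson generator. We write $(\wh X,\wh Z)$ for the solution with $\eta=0$ under the Poisson feedback, and set
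\[
\cG^\eta(\alpha):=\E\int_0^\infty e^{-\rho t}G(X_t,\alpha_t)\,dt,\qquad
\cD^\eta(\alpha):=\E\int_0^\infty e^{-\rho t}Z_tD(X_t)\,dt,\qquad
\wh\Gamma:=\cD^0(\wh\alpha).
\]
We call the maximizer \emph{well separated} if $\wh B$ is locally Lipschitz and, for every compact $\mathcal K\subset\cS$ and every $\delta>0$, there is $C$ such that
\begin{equation}\label{eq:sep}
|B(x,\alpha)-\wh B(x)|\le\delta+C\,G(x,\alpha),\qquad x\in\mathcal K,\ \alpha\in\mathfrak a .
\end{equation}
By compactness, \eqref{eq:sep} holds if $\mathfrak a$ is compact, $U$ and $B$ are continuous, and the maximizer is unique.

\begin{theorem}[First order, general kernels]\label{thm:first}
Let Assumptions~\ref{ass:standing} hold. Suppose that under the Poisson feedback $\|\mu(P)\|$ and $\|D(X)\|$ are bounded for $\eta\in(0,\eta_0]$.
\begin{enumerate}
\item \textbf{One-sided bound:} $0\le V_P-V_H^\eta\le V_P-J^\eta(\wh\alpha)\le C\eta$ for $\eta\in(0,\eta_0]$.
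\item \textbf{Exact coefficient:} if the maximizer is well separated, then
$\liminf_{\eta\downarrow0}(V_P-V_H^\eta)/\eta\ge\wh\Gamma$.
If also the processes $D(X)^2$ under the Poisson feedback, $\eta\in(0,\eta_0]$, are uniformly integrable, then
\[
V_H^\eta=V_P-\eta\,\wh\Gamma+o(\eta),\qquad V_H^\eta-J^\eta(\wh\alpha)=o(\eta).
\]
\item \textbf{Arbitrary maximizers:} suppose that $\|\mu(P)\|$ is bounded and $D(X)^2$ is uniformly integrable over all $\eta\in[0,\eta_0]$ and $\alpha\in\cA^\eta$. Suppose also that for all $\eta,\eta'\in[0,\eta_0]$, $\alpha\in\cA^{\eta'}$ and stopping times $\tau$, the class $\cA^\eta$ contains a control that equals $\alpha$ up to $\tau$ and follows $\wh\alpha(X_{t-})$ afterwards. Then $V_H^\eta=V_P-\eta\,\Gamma+o(\eta)$, where
\begin{equation}\label{eq:danskin}
\Gamma:=\lim_{\delta\downarrow0}\ \inf\bigl\{\cD^0(\alpha):\alpha\in\cA^0,\ J^0(\alpha)\ge V_P-\delta\bigr\}.
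\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Part 1 contains the approximation theorem of \cite{SR}. There $v$ is the sum of $\psi^{-\eps}k^q/q$ and a function of $p$, with $q=1-\eps\in(0,1)$, so $D\le Ck^q$. Bounds on $\|\mu(P)\|$ and $\|K^q\|$ are assumed there for all controls. Our constant is uniform for bounded $\|g\|$, which covers $y_\eta\le c_y\eta$, and part 1 uses $\cA^0$ only to identify $V_P$ with $v$.

Parts 2 and 3 need the additional hypotheses stated. The uniform integrability holds if the moment bound of \cite{SR} on $K$ holds with any exponent larger than $2q$. If $\mu(p)>0$, $D>0$ and $h_1>0$, then $\wh\Gamma>0$. In that case the rate in \eqref{eq:old} is exact whenever the maximizer is well separated.
\end{remark}

For higher orders we impose conditions on the Poisson problem and on the marks. No moment bound for the Hawkes system is assumed.

\begin{assumptions}\label{ass:smooth}
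The kernel is \eqref{eq:exp}, with $\int e^{\ell a}d\nu<\infty$ for some $\ell>0$. There is a weight $w>0$ on $\cS$, with $\nabla\log w\in C_b^\infty$, such that the following hold.
\begin{enumerate}
\item \textbf{Smoothness:} $\wh B$, $\mu$ and $D/w$ belong to $C_b^\infty$, and $\sup_\zeta|\log\omega(\cdot,\zeta)|_i<\infty$ for every $i$.
\item \textbf{Stability:} $\wh\cL w\le(\rho-\kappa)w$ for some $\kappa>0$. Also $\partial_1\wh B_1\le0$ and $|1+\partial_1\log\omega|\le1$.
\item \textbf{Hamiltonian:} for some $r_0>0$, the function
\[
\cH(x,\pi):=\sup_{\alpha\in\mathfrak a}\Bigl\{\bigl(B(x,\alpha)-\wh B(x)\bigr)\cdot\pi-\frac{G(x,\alpha)}{w(x)}\Bigr\}
\]
is smooth on $\cS\times\{|\pi|<r_0\}$, with all derivatives bounded. On this set the supremum is attained by a Borel map $\alpha^*(x,\pi)$, bounded for $x$ in compact sets, with $\alpha^*(x,0)=\wh\alpha(x)$.
\end{enumerate}
\end{assumptions}

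The last two stability conditions say that the optimal growth rate of capital does not increase with capital, and that a disaster does not enlarge relative differences in capital. The smoothness condition is a real restriction: it excludes unbounded $\mu$ and emissions proportional to capital, both of which Theorem~\ref{thm:first} allows.

Since $\cH\ge0$ and $\cH(x,0)=0$, we have $\cH_\pi(x,0)=0$. For functions of $(x,z)$, define
\[
\cJ u:=\int_\cZ\bigl[u(x^\zeta,z+a(\zeta))-u(x,z)\bigr]\nu(d\zeta),\qquad
\cL_0:=\wh B\cdot\nabla+\tfrac12\sigma^2\partial_2^2-bz\,\partial_z+\mu\cJ .
\]
Let $\cP_j$ be the space of polynomials in $z$ of degree at most $j$ with coefficients in $wC_b^\infty$. Starting from $V_0=v$, the \emph{correctors} $V_j\in\cP_j$, $j\ge1$, are defined by
\begin{equation}\label{eq:rec}
(\rho-\cL_0)V_j=z\cJ V_{j-1}+w\cH_j,\qquad \pi_j:=\nabla V_j/w .
\end{equation}
Here $\cH_j$ is the coefficient of $s^j$ in the formal Taylor series of $\cH(x,\sum_{i\ge1}s^i\pi_i)$. It involves only $\pi_1,\dots,\pi_{j-1}$, and $\cH_1=0$. For small $\eta$, the \emph{corrected feedback} of order $n$ is
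\[
\alpha_n^\eta(x,z):=\alpha^*\bigl(x,\ \Pi_n\mathbf 1_{\{z\le\eta^{-1/2}\}}\bigr),\qquad \Pi_n:=\sum_{j=1}^n\eta^j\pi_j .
\]
In particular $\alpha_0^\eta=\wh\alpha$.

\begin{theorem}[All orders, exponential kernels]\label{thm:all}
Let Assumptions~\ref{ass:standing} and \ref{ass:smooth} hold. Then \eqref{eq:rec} determines the correctors uniquely, and $V_1=-\wh\Gamma$. Suppose that, for each $n$, $\alpha_n^\eta\in\cA^\eta$ for all small $\eta$. Then the following hold for every $n\ge0$ as $\eta\downarrow0$, with constants independent of $(x,z)$.
\begin{enumerate}
\item \textbf{Expansion of the value:}
\[
V_H^\eta=V_P+\sum_{j=1}^n\eta^jV_j(x,z)+O\bigl(\eta^{n+1}w(x)e^{\ell z}\bigr).
\]
\item \textbf{Loss of the corrected feedback:}
\[
V_H^\eta-J^\eta(\alpha_n^\eta)=\eta^{2n+2}R_n(x,z)+O\bigl(\eta^{2n+3}w(x)e^{\ell z}\bigr),
\]
where
\begin{equation}\label{eq:Rn}
R_n(x,z)=\frac12\,\E\int_0^\infty e^{-\rho t}\bigl(w\,\cH_{\pi\pi}(\cdot,0)[\pi_{n+1},\pi_{n+1}]\bigr)(\wh X_t,\wh Z_t)\,dt .
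\end{equation}
\item \textbf{Sharpness:} there is a model satisfying these hypotheses in which, for every $n$, $V_{n+1}\not\equiv0$ and $R_n(x,z)>0$ for $z>0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:adm}
The proof shows that the admissibility of $\alpha_n^\eta$ is automatic if $\cA^\eta$ consists of all $\eta$-regular controls and $|v(x)|+|U(x,\alpha^*(x,\pi))|\le Cw(x)$. It also shows that the estimates $V_H^\eta=V_P-\eta\wh\Gamma+O(\eta^2)$ and $V_H^\eta-J^\eta(\wh\alpha)=O(\eta^2)$ need only the admissibility of $\wh\alpha$. We do not claim that the series $\sum\eta^jV_j$ converges.
\end{remark}

\section{Hawkes--Poisson approximation}

We first construct the controlled system and bound its excitation. An exact identity for the payoff then leads to Theorem~\ref{thm:first}. Finally we construct the correctors and use the same identity to prove Theorem~\ref{thm:all}. Assumptions~\ref{ass:standing} are in force throughout.

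\subsection{Well-posedness of the Hawkes model}

\begin{proposition}[Existence, uniqueness and excitation bound]\label{prop:wp}
For every control and every $\eta\ge0$, the system \eqref{eq:K}--\eqref{eq:N} has a pathwise unique nonexplosive solution. For $\eta\le\eta_0$,
\begin{equation}\label{eq:Zbound}
\|Z\|\le C\bigl(1+\|g\|+\|\mu(P)\|\bigr),
\end{equation}
where $C$ depends only on $\rho,\eta_0,h_1,h_2$.
\end{proposition}

\begin{proof}
There are three steps.
\begin{enumerate}
\item \textit{Construction.} Given the first $n$ disasters, at times $\tau_1<\dots<\tau_n$, continue $X$ without jumps and compute $\lambda$ from these disasters. This intensity is predictable and almost surely locally integrable, because $h(\cdot,\zeta)$ is locally integrable for $\nu$-almost every $\zeta$. The next atom of $M$ below it defines $\tau_{n+1}>\tau_n$, and the jump keeps $X$ in $\cS$. This gives a unique solution up to $\lim\tau_n$.

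\item \textit{Nonexplosion.} Fix $T$ and $m$, and let $\tau$ be the minimum of $T$ and the time at which $\int_0^t|\alpha_s|ds$ reaches $m$. Jumps do not increase $K+P$. Linear growth, localization and Gronwall's lemma therefore bound $\E(K+P)_{t\wedge\tau\wedge\tau_n}$ uniformly in $t$ and $n$. Choose $u>0$ with $\eta\int_0^Te^{-ut}\bar h(t)dt\le1/2$. By compensation,
\[
I_n:=\E\int_{(0,\tau\wedge\tau_n]}e^{-ut}N(dt,\cZ)=\E\int_0^{\tau\wedge\tau_n}e^{-ut}\lambda_t\,dt\le C+\tfrac12I_n .
\]
Since $I_n\le n$, we get $I_n\le2C$. Hence only finitely many disasters occur before $\tau$. Now let $m,T\to\infty$.

\item \textit{Excitation bound.} We may assume $\|\mu(P)\|<\infty$. Let $Z^n$ include only the first $n$ disasters, and put $\lambda^n_t:=\lambda_t\mathbf 1_{\{t\le\tau_n\}}$. Then $\|Z^n\|\le\|g\|+nh_2<\infty$ and $\|\lambda^n\|\le\|\mu(P)\|+\eta_0\|Z^n\|$. Write $Z^n_t$ as $g(t)+(\bar h*\lambda^n)(t)$ plus a compensated integral. Young's convolution inequality, and the isometry for that integral at each fixed $t$, give
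\[
\|Z^n\|\le\|g\|+h_1\|\lambda^n\|+h_2\Bigl(\E\int_0^\infty e^{-\rho t}\lambda^n_t\,dt\Bigr)^{1/2}
\le\|g\|+h_1\|\lambda^n\|+h_2\rho^{-1/4}\|\lambda^n\|^{1/2}.
\]
As $\eta_0h_1<1$, the terms in $\|Z^n\|$ on the right can be absorbed. Monotone convergence gives \eqref{eq:Zbound}.\qedhere
\end{enumerate}
\end{proof}

\subsection{First-order approximation of the value function}

The loss relative to $v$ splits into two nonnegative parts. One is due to departing from the Poisson maximizer, and the other to the additional disasters.

\begin{lemma}[Payoff identity]\label{lem:identity}
For every $\eta$-regular control $\alpha$,
\begin{equation}\label{eq:identity}
v(x)-J^\eta(\alpha)=\E\int_0^\infty e^{-\rho t}\bigl[G(X_t,\alpha_t)+\eta Z_tD(X_t)\bigr]dt .
\end{equation}
In particular $V_P=v(x)$ and $\cG^\eta(\alpha)<\infty$.
\end{lemma}

\begin{proof}
The jumps of $v(X)$ are nonpositive, and their compensator $-\int\lambda D(X)\,dt$ is locally finite. By It\^o's formula,
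\[
e^{-\rho t}v(X_t)+\int_0^te^{-\rho s}\bigl(U+G+\eta ZD\bigr)ds
\]
is a local martingale. Take expectations along a localizing sequence bounded by $T$, remove the localization, and let $T\to\infty$. The terms in $v$ and $U$ converge by regularity, and the remaining term by monotone convergence.
\end{proof}

The next lemma shows that a small departure from the Poisson maximizer cannot reduce the damage appreciably.

\begin{lemma}[Lower semicontinuity]\label{lem:lsc}
Let the maximizer be well separated. If $\eta_n\downarrow0$ and $\cG^{\eta_n}(\alpha^n)\to0$, then $\liminf_n\cD^{\eta_n}(\alpha^n)\ge\wh\Gamma$.
\end{lemma}

\begin{proof}
Let $(X^n,Z^n)$ be the corresponding solutions. Passing to a subsequence that realizes the lower limit, we may assume that $\int_0^\infty e^{-\rho t}G(X^n_t,\alpha^n_t)dt\to0$ almost surely. Let $(t_i,\zeta_i,r_i)$, $i\ge1$, be the atoms of $M$ with $r\le\mu(\wh P_t)+1+\wh Z_t$, in increasing order of time, and put $t_0=0$. By compensation, almost surely the $t_i$ do not accumulate, $\wh Z_{t_i}<\infty$, and $r_i\ne\mu(\wh P_{t_i})$ for $i\ge1$. Fix such an outcome.

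Suppose that $X^n_{t_i}\to\wh X_{t_i}$ and that, for large $n$, the two systems accept the same atoms on $[0,t_i]$. This holds for $i=0$. Take a compact neighbourhood $\mathcal K\subset\cS$ of the closure of the path of $\wh X$ on $[t_i,t_{i+1})$. Let $s_n$ be the minimum of $t_{i+1}$ and the first time after $t_i$ at which $X^n$ jumps or leaves $\mathcal K$.

The Brownian terms cancel in $\Delta^n:=\log X^n-\log\wh X$. By \eqref{eq:sep}, on $[t_i,s_n)$,
\[
\Bigl|\frac{d\Delta^n_t}{dt}\Bigr|\le L_{\mathcal K}|\Delta^n_t|+\delta+C_\delta\,G(X^n_t,\alpha^n_t).
\]
Apply Gronwall's lemma, let $n\to\infty$, and then let $\delta\downarrow0$. This gives $\sup_{[t_i,s_n)}|\Delta^n|\to0$. Also $Z^n=\wh Z$ on $(t_i,s_n]$. For large $n$, therefore, $X^n_{s_n-}$ is interior to $\mathcal K$, and the intensity of $X^n$ stays below $\mu(\wh P)+1+\wh Z$ on $(t_i,s_n]$. It follows that $s_n=t_{i+1}$.

At $t_{i+1}$ the intensity tends to $\mu(\wh P_{t_{i+1}})\ne r_{i+1}$, so for large $n$ both systems treat this atom alike. Continuity of $\omega$ completes the induction. Thus, for every $t$, $X^n_t\to\wh X_t$ and eventually $Z^n_t=\wh Z_t$. By Fatou's lemma $D$ is lower semicontinuous, and a second application of Fatou's lemma proves the claim.
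\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
We take the three parts in order.
\begin{enumerate}
\item \textit{One-sided bound.} By \eqref{eq:identity}, $V_H^\eta\le v(x)$ and
$v(x)-J^\eta(\wh\alpha)=\eta\,\cD^\eta(\wh\alpha)\le\eta\|Z\|\,\|D(X)\|$.
Now use \eqref{eq:Zbound}.

\item \textit{Exact coefficient.} Choose $\alpha^\eta\in\cA^\eta$ with $J^\eta(\alpha^\eta)\ge V_H^\eta-\eta^2$. By part 1 and \eqref{eq:identity},
\begin{equation}\label{eq:nearopt}
\cG^\eta(\alpha^\eta)\le C\eta,\qquad (V_P-V_H^\eta)/\eta\ge\cD^\eta(\alpha^\eta)-\eta .
\end{equation}
Lemma~\ref{lem:lsc} gives the lower limit.

Since $\wh B$ is locally Lipschitz, the solution under the Poisson feedback equals $(\wh X,\wh Z)$ before the first atom with $\mu(\wh P_t)<r\le\mu(\wh P_t)+\eta\wh Z_t$. The time of this atom tends to infinity almost surely as $\eta\downarrow0$. If $D(X)^2$ is uniformly integrable, then so is $ZD(X)$, by \eqref{eq:Zbound} and the Cauchy--Schwarz inequality. Hence $(V_P-J^\eta(\wh\alpha))/\eta=\cD^\eta(\wh\alpha)\to\wh\Gamma$. As $J^\eta(\wh\alpha)\le V_H^\eta$, both remaining assertions follow.

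\item \textit{Arbitrary maximizers.} Let $\alpha$ belong to $\cA^0$ or $\cA^\eta$, and run the models with parameters $0$ and $\eta$ under $\alpha$. They coincide before the time $\tau$ of the first atom accepted only by the second. By compensation and \eqref{eq:Zbound},
\[
\E e^{-\rho\tau}=\eta\,\E\int_0^\tau e^{-\rho t}Z_t\,dt\le C\eta .
\]
So the set $\{t\ge\tau\}$ has measure $O(\eta)$ under $e^{-\rho t}dt\otimes\mathbb P$.

Transfer $\alpha$ to the other model by switching to $\wh\alpha$ at $\tau$. This does not increase $\cG$, because $G$ vanishes after $\tau$. It changes $\cD$ only through the integrals over $\{t\ge\tau\}$. By uniform integrability of $ZD(X)$, that change is $o(1)$, uniformly in $\alpha$.

The infimum in \eqref{eq:danskin} increases as $\delta\downarrow0$ and is at most $\wh\Gamma<\infty$. We can therefore choose $\alpha\in\cA^0$ with $\cG^0(\alpha)\le\eta^2$ and $\cD^0(\alpha)\le\Gamma+\eta$. Transferring it gives $V_P-V_H^\eta\le\eta\Gamma+o(\eta)$. Conversely, transferring $\alpha^\eta$ from \eqref{eq:nearopt} gives a control in $\cA^0$ with $\cG^0\le C\eta$. Thus $\cD^\eta(\alpha^\eta)\ge\Gamma-o(1)$, and \eqref{eq:nearopt} gives the matching bound.\qedhere
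\end{enumerate}
\end{proof}

\subsection{Construction of the correctors}

From now on Assumptions~\ref{ass:smooth} also hold. Each step of \eqref{eq:rec} differentiates the earlier correctors, and $\wh\cL$ does not smooth in the capital variable. We therefore need a resolvent that preserves derivatives of all orders.

\begin{lemma}[Smooth resolvent]\label{lem:res}
For every $r\ge\rho$, the operator $r-\wh\cL$ is a bijection of $wC_b^\infty$.
\end{lemma}

\begin{proof}
Put
\[
c:=r-\wh\cL w/w\ge\kappa,\qquad \widetilde B:=\wh B+(0,\sigma^2\partial_2\log w),\qquad \mu_\zeta:=\mu\,w(x^\zeta)/w(x),\qquad\bar\mu:=\int\mu_\zeta\,d\nu .
\]
These functions lie in $C_b^\infty$, uniformly in $\zeta$. Let $A_\delta:=\delta\partial_1^2+\frac12\sigma^2\partial_2^2$. The equation $(r-\wh\cL)(w\varphi)=wf$ is the case $\delta=0$ of
\begin{equation}\label{eq:visc}
(c+\bar\mu)\varphi-\widetilde B\cdot\nabla\varphi-A_\delta\varphi=\int_\cZ\mu_\zeta\,\varphi(x^\zeta)\,\nu(d\zeta)+f .
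\end{equation}
Given $f\in C_b^\infty$, we solve it in three steps.
\begin{enumerate}
\item \textit{Maximum principle.} Let $\delta\ge0$, let $\varphi$ be bounded and $C^2$, and let $c'\ge\kappa$ be bounded. For a constant $F$,
\begin{equation}\label{eq:mp}
\bigl|(c'+\bar\mu)\varphi-\widetilde B\cdot\nabla\varphi-A_\delta\varphi\bigr|\le\bar\mu|\varphi|_0+F
\quad\Longrightarrow\quad\kappa|\varphi|_0\le F .
\end{equation}
To see this, choose the sign with $\sup(\pm\varphi)=|\varphi|_0$, evaluate at a maximum point of $\pm\varphi-t(1+|\xi|^2)^{1/2}$, and let $t\downarrow0$. In particular, bounded solutions of \eqref{eq:visc} are unique and satisfy $|\varphi|_0\le|f|_0/\kappa$.

\item \textit{Existence for $\delta>0$.} For every $i\ge0$, $\kappa-A_\delta$ is an isomorphism from the H\"older space $C_b^{i+5/2}(\mathbb R^2)$ onto $C_b^{i+1/2}(\mathbb R^2)$; see \cite[Chapters 3 and 4]{Kry}. The other terms in \eqref{eq:visc} are bounded operators from $C_b^{i+3/2}$ to $C_b^{i+1/2}$. Interpolation and Step 1 give a uniform $C_b^{5/2}$ estimate along the segment joining $\kappa-A_\delta$ to the full operator. The method of continuity yields a solution, and bootstrapping places it in $C_b^\infty$.

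\item \textit{Estimates uniform in $\delta$.} Let $i\ge1$ and $\varphi_i:=\partial_1^i\varphi$. Differentiating \eqref{eq:visc} gives
\[
(c-i\,\partial_1\wh B_1+\bar\mu)\varphi_i-\widetilde B\cdot\nabla\varphi_i-A_\delta\varphi_i
=\int_\cZ\mu_\zeta\,(1+\partial_1\log\omega)^i\,\varphi_i(x^\zeta)\,\nu(d\zeta)+F_i,
\]
where $|F_i|_0\le C(|f|_i+|\varphi|_{i-1}+|\partial_2\varphi|_{i-1})$. The stability conditions and \eqref{eq:mp} give $\kappa|\varphi_i|_0\le|F_i|_0$. Every other derivative of order $i$ contains a factor $\partial_2$, so
\begin{equation}\label{eq:e1}
|\varphi|_i\le C\bigl(|f|_i+|\varphi|_{i-1}+|\partial_2\varphi|_{i-1}\bigr).
\end{equation}
The heat semigroup satisfies $|\partial_2e^{tA_\delta}u|_{i-1}\le Ct^{-1/2}|u|_{i-1}$ uniformly in $\delta$. Write $\varphi=\int_0^\infty e^{-st}e^{tA_\delta}(s\varphi-A_\delta\varphi)\,dt$ for $s>0$, and bound $A_\delta\varphi$ using \eqref{eq:visc}. This gives
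\[
|\partial_2\varphi|_{i-1}\le Cs^{-1/2}\bigl(s|\varphi|_{i-1}+|\varphi|_i+|f|_i\bigr).
\]
Inserting this into \eqref{eq:e1} with $s$ large yields $|\varphi|_i\le C(|f|_i+|\varphi|_{i-1})$. By induction $|\varphi|_i\le C_i|f|_i$, uniformly in $\delta$. By the Arzel\`a--Ascoli theorem, a subsequence converges as $\delta\downarrow0$ to a solution in $C_b^\infty$ for $\delta=0$.\qedhere
\end{enumerate}
\end{proof}

\begin{proposition}[Correctors]\label{prop:corr}
The operator $\rho-\cL_0$ is a bijection of each $\cP_j$. Consequently \eqref{eq:rec} has unique solutions $V_j\in\cP_j$, and there is a unique $R_n\in\cP_{2n+2}$ with
\begin{equation}\label{eq:Req}
(\rho-\cL_0)R_n=\tfrac12w\,\cH_{\pi\pi}(x,0)[\pi_{n+1},\pi_{n+1}].
\end{equation}
\end{proposition}

\begin{proof}
All moments of $a$ are finite, so $\cJ$ preserves $\cP_j$. For $f\in wC_b^\infty$, the function $(\rho-\cL_0)(z^if)$ equals $z^i(\rho+ib-\wh\cL)f$ plus terms of lower degree in $z$. The operator is thus triangular, and its diagonal is invertible by Lemma~\ref{lem:res}. For $j=1$ the right side of \eqref{eq:rec} is $-zD\in\cP_1$. For $j\ge2$ it lies in $\cP_j$ by induction, since $\pi_i$ has degree at most $i$ in $z$ and coefficients in $C_b^\infty$. The same argument applies to \eqref{eq:Req}.
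\end{proof}

\subsection{Higher-order approximation of the value function}

We now take $Z$ right-continuous and evaluate feedbacks at left limits. The generator of $(X,Z)$ is
\[
\cL_\eta^\alpha:=\cL_0+\eta z\cJ+(B(x,\alpha)-\wh B(x))\cdot\nabla .
\]
A single Lyapunov function controls the remainders of all orders.

\begin{lemma}[Lyapunov function and Dynkin formula]\label{lem:lyap}
There are $\Lambda,\kappa_1,s_0,\eta_1>0$ with the following properties. Put
\[
\Phi(x,z):=w(x)(\Lambda+e^{\ell z}),\qquad S(x,\alpha):=\bigl(|B(x,\alpha)-\wh B(x)|-s_0\bigr)_+ .
\]
For $0\le\eta\le\eta_1$,
\begin{equation}\label{eq:lyap}
(\cL_0+\eta z\cJ-\rho)\Phi\le-2\kappa_1(1+z)\Phi,\qquad wS\le C\,G .
\end{equation}
Suppose that a control $\alpha$ and a stopping time $\tau\le\infty$ satisfy $\E\int_0^\tau e^{-\rho t}S\Phi\,dt<\infty$. Then, for every $j$ and every $u\in\cP_j+\mathbb R\Phi$,
\begin{equation}\label{eq:dynkin}
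\E\bigl[e^{-\rho\tau}u(X_\tau,Z_\tau)\mathbf 1_{\{\tau<\infty\}}\bigr]-u(x,z)=\E\int_0^\tau e^{-\rho t}(\cL_\eta^{\alpha_t}-\rho)u(X_t,Z_t)\,dt .
\end{equation}
If $S=0$ along the control, then $\E\int_0^\infty e^{-\rho t}\Phi(X_t,Z_t)\,dt\le\Phi(x,z)/\kappa_1$. In that case $e^{-\rho t}\Phi(X_t,Z_t)$ has an integrable supremum and tends to zero almost surely.
\end{lemma}

\begin{proof}
We prove the inequalities first and then the integrability.
\begin{enumerate}
\item \textit{Pointwise bounds.} The functions $\mu$ and $w(x^\zeta)/w(x)$ are bounded, and $\int e^{\ell a}d\nu<\infty$. So, with $C_1$ independent of $\Lambda$,
\[
w^{-1}(\cL_0+\eta z\cJ-\rho)\Phi\le(-\kappa+C_1\eta z)\Lambda+(C_1+C_1\eta z-\ell bz)e^{\ell z}.
\]
Choose $\Lambda$ with $\kappa\Lambda\ge\sup_{z\ge0}\bigl(C_1+\frac{\ell b}4(1-z)\bigr)e^{\ell z}$, and then $\eta_1$ with $C_1(1+\Lambda)\eta_1\le\ell b/2$. The right side is then at most $-\frac{\ell b}4(1+z)e^{\ell z}$. This proves the first inequality in \eqref{eq:lyap}.

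Choose $s_0$ with $s_0\sup|\nabla\log w|\le\kappa_1$. Then
\begin{equation}\label{eq:lyap2}
(\cL^\alpha_\eta-\rho)\Phi\le-\kappa_1(1+z)\Phi+CS\Phi .
\end{equation}
We have $\cH(x,\pi)\le C_2|\pi|^2$. Taking $\pi$ of length $t<r_0$ in the direction of $B-\wh B$ gives $|B-\wh B|\le C_2t+G/(tw)$. A choice with $C_2t\le s_0$ proves $wS\le CG$.

\item \textit{Integrability.} Put $\Xi_t:=e^{-\rho t}\Phi(X_t,Z_t)$. It\^o's formula, localization and \eqref{eq:lyap2} give
\[
\kappa_1\E\int_0^\tau(1+Z_t)\Xi_t\,dt\le\Phi(x,z)+C\,\E\int_0^\tau S\,\Xi_t\,dt<\infty .
\]
The absolute drift of $\Xi$ and the compensator density of its absolute jumps are at most $C(1+Z+S)\Xi$. These two parts therefore have integrable variation on $[0,\tau]$. The Brownian part has quadratic variation at most $C(\sup\Xi)\int\Xi\,dt$. After localization, the Burkholder--Davis--Gundy and Young inequalities give $\E\sup_{t\le\tau}\Xi_t<\infty$.

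On $\{\tau=\infty\}$ all three parts converge almost surely. The limit of $\Xi$ is zero there, since $\Xi$ is integrable in time. Finally, $|u|\le C\Phi$ and $|(\cL^\alpha_\eta-\rho)u|\le C(1+z+S)\Phi$. Dominated convergence in the localized It\^o formula gives \eqref{eq:dynkin}.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}, parts 1 and 2]
Proposition~\ref{prop:corr} gives the correctors. Formula \eqref{eq:dynkin} with $\eta=0$, $\alpha=\wh\alpha$ and $\tau=\infty$ shows that $V_1=-\wh\Gamma$ and that the solution of \eqref{eq:Req} is \eqref{eq:Rn}. The rest of the proof has four steps. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $(x,z)$ in the regions indicated.
\begin{enumerate}
\item \textit{Residual of the truncated series.} Define $\cE u:=(\cL_0+\eta z\cJ-\rho)u-\eta zD$ and
\begin{equation}\label{eq:resid}
\cR^\alpha u:=(\cL_\eta^\alpha-\rho)u-G-\eta zD
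=\cE u+w\Bigl\{(B-\wh B)\cdot\frac{\nabla u}w-\frac Gw\Bigr\}.
\end{equation}
Let $m\ge1$ and $u_m:=\sum_{j=1}^m\eta^jV_j$. By \eqref{eq:rec} and $\cJ v=-D$,
\[
\cE u_m=-w\sum_{j=1}^m\eta^j\cH_j+\eta^{m+1}z\cJ V_m .
\]
Put $\varrho:=\eta(1+z)$. Since $|\pi_j|\le C(1+z)^j$, the function $\Pi_m$ is a polynomial in $\varrho$ with bounded coefficients $\pi_j/(1+z)^j$ and no constant term. Taylor's formula in $\varrho$ gives, for small $\eta$,
\begin{equation}\label{eq:taylor}
\cE u_m+w\,\cH(x,\Pi_m)=O(w\varrho^{m+1})=O(\eta^{m+1}\Phi)\qquad\text{on }\{z\le\eta^{-1/2}\}.
\end{equation}

\item \textit{Upper bound for all controls.} Let $C_3$ be the constant in the last term of \eqref{eq:taylor}. Define
\[
\bar u:=u_m+\frac{C_3}{\kappa_1}\eta^{m+1}\Phi,\qquad z_\eta:=\frac{m+1/2}{\ell}\log\frac1\eta .
\]
For small $\eta$ we have $z_\eta\le\eta^{-1/2}$. On $\{z\le z_\eta\}$, write $\nabla\bar u/w=\Pi_m+\pi'$. Here $|\Pi_m|=o(1)$ and $|\pi'|\le C\eta^{m+1}\Phi/w=O(\eta^{1/2})$. Since $|\cH_\pi(x,\pi)|\le C|\pi|$,
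\[
\cH(x,\Pi_m+\pi')\le\cH(x,\Pi_m)+o(1)|\pi'| .
\]
By \eqref{eq:lyap}, \eqref{eq:resid} and \eqref{eq:taylor}, for small $\eta$ and every action $\alpha$,
\begin{equation}\label{eq:super}
\cR^\alpha\bar u\le\bigl(C_3-2C_3+o(1)\bigr)\eta^{m+1}\Phi\le0\qquad\text{on }\{z\le z_\eta\}.
\end{equation}
On $\{z\ge z_\eta\}$ we have $\bar u\ge0$ for small $\eta$. Indeed $|u_m|\le C\eta w(1+z)^m$, while on this set
\[
\eta^me^{\ell z}(1+z)^{-m}\ge\eta^{-1/2}(1+z_\eta)^{-m}\longrightarrow\infty .
\]

Let $\alpha\in\cA^\eta$ and $\tau:=\inf\{t\ge0:Z_t>z_\eta\}$. Before $\tau$ we have $\Phi\le C_\eta w$, and hence $S\Phi\le C'_\eta G$ by \eqref{eq:lyap}. Since $\cG^\eta(\alpha)<\infty$, formula \eqref{eq:dynkin} applies to $\bar u$. Its terminal term is nonnegative, so \eqref{eq:super} and \eqref{eq:identity} give
\[
-\bar u(x,z)\le\E\int_0^\tau e^{-\rho t}(G+\eta ZD)\,dt\le v(x)-J^\eta(\alpha).
\]
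Taking the supremum over $\alpha$, we obtain for every $m\ge1$
\begin{equation}\label{eq:upper}
V_H^\eta\le v+u_m+C\eta^{m+1}\Phi .
\end{equation}

\item \textit{Payoff of the corrected feedback.} The affine function associated with $\alpha^*(x,\pi)$ touches $\cH(x,\cdot)$ from below at $\pi$. At this action, therefore,
\begin{equation}\label{eq:env}
B-\wh B=\cH_\pi(x,\pi),\qquad G/w=\pi\cdot\cH_\pi(x,\pi)-\cH(x,\pi).
\end{equation}
The closed-loop drift of $\log X$ under $\alpha_n^\eta$ is thus bounded and Lipschitz in $\xi$, uniformly in $z$. Between disasters $Z$ decays deterministically, and $\mu$ is bounded. The construction in Proposition~\ref{prop:wp} then gives a global closed-loop solution. Moreover $|B-\wh B|\le C\eta^{1/2}$, so $S=0$ for small $\eta$, and Lemma~\ref{lem:lyap} applies with $\tau=\infty$. Its last assertions prove the admissibility criterion in Remark~\ref{rem:adm}.

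Let $m=2n+2$, $\alpha=\alpha_n^\eta(x,z)$ and $z\le\eta^{-1/2}$. By \eqref{eq:resid}, \eqref{eq:taylor} and \eqref{eq:env},
\[
\cR^\alpha u_m=-w\bigl[\cH(x,\Pi_m)-\cH(x,\Pi_n)-\cH_\pi(x,\Pi_n)\cdot(\Pi_m-\Pi_n)\bigr]+O(\eta^{m+1}\Phi).
\]
We have $\Pi_n=O(\varrho)$ and $\Pi_m-\Pi_n=\eta^{n+1}\pi_{n+1}+O(\varrho^{n+2})$. The bracket therefore equals
\[
\tfrac12\eta^m\,\cH_{\pi\pi}(x,0)[\pi_{n+1},\pi_{n+1}]+O(\varrho^{m+1}).
\]
Also $(\cL^\alpha_\eta-\cL_0)R_n=O(\eta\Phi)$, because $B-\wh B=O(\varrho)$. By \eqref{eq:Req},
\begin{equation}\label{eq:sub}
\cR^\alpha(u_m-\eta^mR_n)=O(\eta^{m+1}\Phi).
\end{equation}
For $z>\eta^{-1/2}$ the action is $\wh\alpha(x)$. The left side of \eqref{eq:sub} is then bounded in absolute value by $Cw(1+z)^{m+1}\le C\eta^{m+1}w(1+z)^{3m+3}$. So \eqref{eq:sub} holds everywhere.

For $u\in\cP_m$, \eqref{eq:dynkin} and \eqref{eq:identity} give $J^\eta(\alpha_n^\eta)=v+u+\E\int_0^\infty e^{-\rho t}\cR^{\alpha_t}u\,dt$. Using \eqref{eq:sub} and the integral bound in Lemma~\ref{lem:lyap}, we conclude that
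\begin{equation}\label{eq:lower}
J^\eta(\alpha_n^\eta)=v+u_{2n+2}-\eta^{2n+2}R_n+O(\eta^{2n+3}\Phi).
\end{equation}

\item \textit{Conclusion.} Each $V_j$ with $j\ge1$, and each $R_n$, is $O(\Phi)$, and $\Phi\le Cwe^{\ell z}$. Since $V_H^\eta\ge J^\eta(\alpha_n^\eta)$, the bounds \eqref{eq:upper} and \eqref{eq:lower} give
\[
V_H^\eta=v+u_{2n+1}+O(\eta^{2n+2}\Phi).
\]
For $n=0$ this uses only the Poisson feedback. As $n$ is arbitrary, part 1 follows by truncation. Subtracting \eqref{eq:lower} from part 1 at order $2n+2$ proves part 2.\qedhere
\end{enumerate}
\end{proof}

\subsection{Examples and sharpness}

We first verify the hypotheses in a model with controlled pollution and pollution-dependent disasters. Let $\eps>0$, $\eps\ne1$, and $q:=1-\eps$. We take the kernel \eqref{eq:exp} with $\int e^{\ell a}d\nu<\infty$, and let $\cA^\eta$ consist of all $\eta$-regular controls.

\begin{example}\label{ex:abate}
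Let $\mathfrak a=(0,\infty)\times[0,1]$ and $\chi\in(0,1)$. Let $s:=\min(c/k,\bar s)$ be the consumption ratio, capped at a constant $\bar s$. For constants $A_K,A_P$, take
\[
b^{\mathrm{cap}}=(A_K-\tfrac12\theta^2-s)k,\qquad b^{\mathrm{pol}}=(A_P-\theta)p,\qquad U=(skp^{-\chi})^q/q .
\]
Let $\mu(p)$ and $\log\omega(p,\zeta)$ lie in $C_b^\infty$, uniformly in $\zeta$. We seek $v=w/q$ with $w=(kp^{-\chi}e^{F(\log p)})^q$. Put
\begin{align*}
Q(y)&:=(A_P-\tfrac12\sigma^2)(y-\chi)+\tfrac12\sigma^2q(y-\chi)^2+\max_{0\le\theta\le1}\bigl\{\theta(\chi-y)-\tfrac12\theta^2\bigr\},\\
r&:=\rho-q(A_K+Q(0))+\mu\int(1-\omega^q)\,d\nu .
\end{align*}
Assume that $\inf r>0$, $\eps\bar s>\sup r$, and
\[
\eps\sup|\partial_2r|<|q|\min(\chi,1-\chi)\inf r .
\]
These conditions hold, for example, when $\rho$ and then $\bar s$ are large. The maximizing ratio is $\psi:=e^{-qF/\eps}$, provided this is below $\bar s$, and the HJB equation becomes
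\[
\tfrac12\sigma^2F''+Q(F')-Q(0)+(\eps\psi-r)/q=0 .
\]
The two constants $F$ with $\eps\psi=\inf r$ and $\eps\psi=\sup r$ form an ordered pair of lower and upper solutions, and $Q$ grows at most quadratically. Nagumo's theorem \cite{DH} gives a solution between them on every bounded interval, with a derivative bound that is uniform over intervals of length at least one. Passing to the limit gives a solution on $\mathbb R$ with $F'$ bounded and $\inf r\le\eps\psi\le\sup r$.

Since $Q$ is $C^1$, the function $y=F'$ solves $\frac12\sigma^2y''+Q'(y)y'-\psi y=\partial_2r/q$. The maximum principle gives $\sup|F'|<\min(\chi,1-\chi)$. Hence $\wh\theta=\chi-F'$ stays in a compact subset of $(0,1)$, $Q$ is a polynomial on the range of $F'$, and $F\in C_b^\infty$.

At the optimum $U=\psi v$, so $\wh\cL w=(\rho-\psi)w$. Neither $\wh B$ nor $\omega$ depends on $k$, and $D/w=\int(1-\omega^q)d\nu/q$. For small $\pi=(\pi^{(1)},\pi^{(2)})$, the maximizer in $\cH$ is
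\[
s=\psi\,(1+\pi^{(1)})^{-1/\eps},\qquad\theta=\frac{\wh\theta-\pi^{(2)}}{1+\pi^{(1)}} .
\]
Thus Assumptions~\ref{ass:smooth} and the criterion of Remark~\ref{rem:adm} hold. Assumptions~\ref{ass:standing} then hold for small $\eta_0$, and Theorem~\ref{thm:all} applies.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:all}, part 3]
In Example~\ref{ex:abate}, take instead $\mathfrak a=(0,\infty)\times\{0\}$, $\chi=0$, $\mu$ constant and $\omega=\omega(\zeta)<1$. Put
\[
d:=\int(1-\omega^q)\,d\nu\ne0,\qquad \psi:=(\rho-qA_K+\mu d)/\eps,
\]
and choose the constants so that $0<\psi<\bar s$. Then $v=w/q=\psi^{-\eps}k^q/q$, which is the capital term of the closed form in \cite{SR}. The hypotheses hold as before, with
\[
q\,\cH(x,\pi)=\eps\psi\bigl[(1+\pi^{(1)})^{1-1/\eps}-1\bigr]+q\psi\,\pi^{(1)} .
\]
The recursion \eqref{eq:rec} gives $V_j=v\,p_j(z)$ and $\pi_j=(p_j(z),0)$ for polynomials $p_j$. The first is
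\[
p_1(z)=-\frac{d}{\psi+b}\Bigl(z+\frac\mu\psi\int a\,\omega^q\,d\nu\Bigr).
\]
Let $f_j$ be the coefficient of $z^j$ in $p_j$, and consider the formal series $f(y)=1+\sum_{j\ge1}f_jy^j$. The terms of top degree in \eqref{eq:rec} give
\[
\eps\psi f+b\,yf'+d\,yf=\eps\psi f^{1-1/\eps}.
\]
The substitution $f=\phi^\eps$ turns this into the linear equation $\psi\phi+b\,y\phi'+(d/\eps)\,y\phi=\psi$. Hence
\[
f(y)=\Bigl(\sum_{j\ge0}\frac{(-d/\eps)^j\,y^j}{(\psi+b)(\psi+2b)\cdots(\psi+jb)}\Bigr)^{\eps}.
\]
For $\eps=2$ we have $d<0$, so every $f_j$ is positive. More generally, $f_j/(-d/\eps)^j$ is a polynomial in $\eps$ that is positive at $\eps=2$. For fixed $\psi$ and $b$, all $f_j$ are therefore nonzero for all but countably many $\eps$, including values in $(0,1)$.

For such $\eps$, no corrector vanishes identically. The second derivative of $\cH$ in $\pi^{(1)}$ at zero is $\psi/\eps$, so
\[
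R_n(x,z)=\frac{\psi}{2\eps}\,\E\int_0^\infty e^{-\rho t}\,w(\wh X_t)\,p_{n+1}(\wh Z_t)^2\,dt .
\]
Before the first disaster $\wh Z_t=ze^{-bt}$, and $p_{n+1}$ has finitely many zeros. Hence $R_n(x,z)>0$ for every $z>0$.
\end{proof}

\end{document}
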